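# A Short Proof of the Error Bounds for Testing Directed Information Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The directed information graph of a finite-alphabet Markov network can be estimated by comparing a plug-in estimate for each edge with a threshold. Molavipour, Bassi, and Skoglund bounded the asymptotic false alarm and detection probabilities of the resulting test. We give a short, self-contained proof of their theorem. One chain-rule identity shows that, on every sample, the estimates for all absent edges lie below a single relative entropy, whose limit law we compute directly. Present edges require only the ergodic theorem. The argument needs no parametrization of the null hypothesis and no asymptotic theory of maximum likelihood. It also removes the factor counting absent edges from the detection bound.

## I. Introduction

When several signals are recorded together, a basic question is which of them help to predict which others. Granger [1] formalized this question through linear prediction. Directed information, as defined by Massey [2], allows it to be asked without a linear model. For a network, the answers form the directed information graph of Quinn *et al.* [3] and Amblard and Michel [4]. A recent survey of estimators and applications is [5].

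The most direct estimator substitutes observed frequencies for probabilities. Its sample complexity was studied in [6]. For two processes, Barnett and Bossomaier [7] (for transfer entropy) and Kontoyiannis and Skoularidou [8] identified it with a likelihood ratio statistic and obtained its $\chi^2$ limit in the absence of influence. Molavipour, Bassi, and Skoglund [9, Th. 1] then bounded the error probabilities of the test for a whole graph. Their theorem is restated and applied to traffic networks in [10].

The proof in [9] is the only one we know, and it determines a limit law for every edge. For an absent edge, it parametrizes the null model, computes the rank of a Jacobian, identifies the estimator with a maximized likelihood ratio, and invokes Billingsley's theorem on composite hypotheses [11, Th. 6.1]. For a present edge, it uses the central limit theorem and the law of the iterated logarithm for Markov chains. A union bound combines the edges.

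We show that all these steps can be omitted. The estimate for any absent edge is at most the relative entropy between the empirical and true transition probabilities. This one quantity involves neither the graph nor a constrained maximization, and its limit law gives exactly the tail in the theorem. We derive that law from the ergodic theorem for finite chains, Taylor's formula, and Lévy's continuity theorem.

The ingredients have classical sources. Controlling many tests through one overall statistic is the principle of simultaneous testing associated with Scheffé and Tukey and developed by Gabriel [12]. Lemma 2 below is the known goodness-of-fit limit for a Markov chain [13]–[15]. We prove it in full, using the product device of Salem and Zygmund [16] and McLeish [17]. The consistency argument for present edges appears in [8]. Our contribution is to reduce the graph theorem to these ingredients, which also sharpens it.

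Section II fixes the model. Section III states and proves the theorem, with one computation placed in Appendix A, and Section IV concludes. Appendix B contains an extension that the main proof does not use.

## II. Preliminaries

Let $\mathbf X_1,\dots,\mathbf X_m$, $m\ge2$, be processes on a finite alphabet $\mathcal X$ with $|\mathcal X|\ge 2$. Their joint value at time $t$ is $A_t\in\mathcal A\triangleq\mathcal X^m$, and $A_p^q=(A_p,\dots,A_q)$. Logarithms are natural, and $D(\cdot\|\cdot)\ge0$ denotes relative entropy.

Given an ordered pair $(i,j)$ of distinct nodes, write $\mathbf X=\mathbf X_i$ and $\mathbf Y=\mathbf X_j$, and let $\mathbf Z$ collect the other $m-2$ processes.

**Definition 1.** The adjacency matrix $V$ of the directed information graph has $v_{ij}=1$ if

$$
I(\mathbf X\to\mathbf Y\,\|\,\mathbf Z)\triangleq\lim_{n\to\infty}\frac1n\sum_{t=1}^n I(Y_t;X_1^t\mid Y_1^{t-1},Z_1^t) \tag{1}
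$$

is positive, and $v_{ij}=0$ otherwise.

We work under the three assumptions of [9].

**Assumption 1.** The process $(A_t)$ is stationary and Markov of order $k$, with transition probabilities $Q(a|s)$ for $s\in\mathcal A^k$ and $a\in\mathcal A$.

**Assumption 2.** $Q(a|s)>0$ for every $s$ and $a$.

**Assumption 3.** For every ordered pair, $Y_{k+1}$ is conditionally independent of $(Y_{-\infty}^0,Z_{-\infty}^0)$ given $(Y_1^k,Z_1^{k+1})$.

A sample $A_1^n$ contains $L\triangleq n-k$ windows $W_t\triangleq A_t^{t+k}$. Let $P$ be the law of one window.

**Definition 2.** The empirical distribution of the windows is

$$
\hat P(w)\triangleq\frac1L\sum_{t=1}^{L}\mathbf 1[W_t=w].
$$

By Assumptions 1 and 2, $(W_t)$ is a finite irreducible Markov chain. Hence $P>0$, and the ergodic theorem gives

$$
\hat P\to P\quad\text{almost surely.} \tag{2}
$$

Marginals and conditionals of $P$ and $\hat P$ are identified by their arguments. We split a window in two ways. By time, $w=(s,a)$, so that $P(s,a)=P(s)Q(a|s)$. For a pair $(i,j)$, we write $w=(b,c,u)$, corresponding to

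$$
B\triangleq X_1^{k+1},\qquad C\triangleq Y_{k+1},\qquad U\triangleq(Y_1^k,Z_1^{k+1}).
$$

Note that $s$ is a function of $(b,u)$. Let $\bar I_{ij}$ and $\hat I_{ij}$ be the values of $I(B;C|U)$ under $P$ and $\hat P$, respectively. The latter is the plug-in estimator.

For $t>k$, stationarity and the Markov property show that the $t$-th term of (1) equals

$$
H(C|U,F_t)-H(C|B,U),\qquad F_t\triangleq(Y_{k+2-t}^0,Z_{k+2-t}^0). \tag{3}
$$

Assumption 3 lets us delete $F_t$, so this term is $\bar I_{ij}$. Therefore

$$
v_{ij}=1\iff\bar I_{ij}>0. \tag{4}
$$

## III. Error Bounds for the Hypothesis Test

Given a threshold $I_{th}\ge0$, the estimated graph $\hat V$ has entries

$$
\hat v_{ij}\triangleq\mathbf 1[L\hat I_{ij}\ge I_{th}],\qquad i\ne j.
$$

A hypothesis $V^*$ is accepted when $\hat V=V^*$. The false alarm and detection probabilities are

$$
P_F\triangleq\Pr(\hat V=V^*\mid V\ne V^*),\qquad P_D\triangleq\Pr(\hat V=V^*\mid V=V^*).
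$$

Each is evaluated under an arbitrary law that satisfies the stated condition and is held fixed as $n$ grows. Let $P_G$ be the regularized gamma function, so that $P_G(r/2,x)=\Pr(\chi_r^2\le2x)$.

**Theorem 1.** *Suppose Assumptions 1–3 hold. Let $N_0$ be the number of off-diagonal zeros of $V^*$, and put*

$$
r\triangleq|\mathcal X|^{mk}(|\mathcal X|^m-1),\qquad \varepsilon\triangleq1-P_G\!\left(\frac r2,I_{th}\right).
$$

*If $I_{th}=\mathcal O(1)$, or more generally $I_{th}=o(n)$, then as $n\to\infty$,*

$$
P_F\le\varepsilon+o(1), \tag{5}
$$

$$
P_D\ge1-\min\{N_0,1\}\,\varepsilon-o(1). \tag{6}
$$

Since $1-\min\{N_0,1\}\varepsilon\ge\max\{1-N_0\varepsilon,0\}$, this contains [9, Th. 1]. We first bound the estimates for absent edges in Section III-A and then treat the graph in Section III-B.

**Remark 1.** The bounds also hold if $Q$ is drawn from a fixed prior and $P_F$, $P_D$ are read as conditional probabilities. Indeed, $\varepsilon$ does not depend on $Q$, and the $o(1)$ terms may be taken in $[0,1]$, so bounded convergence applies.

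### A. A Common Bound for the Absent Edges

Define the probability distribution $\hat R(s,a)\triangleq\hat P(s)Q(a|s)$, and let

$$
D_n\triangleq D(\hat P\|\hat R)=\sum_{s,a}\hat P(s,a)\log\frac{\hat P(a|s)}{Q(a|s)}.
$$

This quantity depends on the unknown $Q$ and is used only in the analysis.

**Lemma 1.** *If $\bar I_{ij}=0$, then $\hat I_{ij}\le D_n$ for every sample.*

*Proof.* The hypothesis says that $P(c|b,u)=P(c|u)$, so $Q(a|s)=P(b,u|s)P(c|u)$. Likewise, $\hat P(a|s)=\hat P(b,u|s)\hat P(c|b,u)$ on the support of $\hat P$. On that support, therefore,

$$
\frac{\hat P(a|s)}{Q(a|s)}
=\frac{\hat P(c|b,u)}{\hat P(c|u)}\cdot\frac{\hat P(c|u)}{P(c|u)}\cdot\frac{\hat P(b,u|s)}{P(b,u|s)}. \tag{7}
$$

Take logarithms and average under $\hat P$. The left side gives $D_n$, and the first factor gives $\hat I_{ij}$. Each remaining factor gives an average of relative entropies, which is nonnegative. ∎

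**Lemma 2.** *Under Assumptions 1 and 2, $2LD_n$ converges in distribution to $\chi_r^2$.*

*Proof.* The rescaled difference $\hat P-\hat R$ lies in a fixed space of dimension $r$ and converges to a standard Gaussian vector there. Its squared norm is asymptotic to $2LD_n$. Appendix A gives the complete computation. ∎

### B. The Test over the Whole Graph

*Proof of Theorem 1.* If $v_{ij}=1$, then (2), (4), and continuity of entropy give $\hat I_{ij}\to\bar I_{ij}>0$ almost surely, whereas $I_{th}/L\to0$. There are finitely many pairs, so the probability of missing any present edge tends to zero.

If any absent edge is declared present, then (4) and Lemma 1 force $LD_n\ge I_{th}$. By Lemma 2, this event has probability $\varepsilon+o(1)$. The threshold may vary with $n$ here, because convergence to a continuous distribution function is uniform. Thus

$$
\Pr(\hat V\ne V)\le
\begin{cases}
\varepsilon+o(1)&\text{in general},\\
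o(1)&\text{if $V$ has no absent edge}.
\end{cases} \tag{8}
$$

When $V=V^*$, the left side is $1-P_D$, which proves (6). When $V\ne V^*$, accepting $V^*$ implies $\hat V\ne V$, which proves (5). ∎

**Corollary 1.** *Under Assumptions 1–3, if $I_{th}\to\infty$ and $I_{th}=o(n)$, then $\Pr(\hat V=V)\to1$.*

*Proof.* In this case $\varepsilon\to0$ in (8). ∎

**Remark 2.** Assumption 3 was used only to obtain (4). Schamberg and Coleman [18] showed that this kind of assumption is restrictive, and that it holds automatically for a pair with zero directed information. Appendix B proves, under Assumptions 1 and 2 alone, the quantitative comparison

$$
\delta^k\,\bar I_{ij}\le I(\mathbf X\to\mathbf Y\,\|\,\mathbf Z)\le\bar I_{ij},\qquad\delta\triangleq\min_{s,a}Q(a|s). \tag{9}
$$

This implies (4), so Theorem 1 and Corollary 1 remain true without Assumption 3.

### C. Numerical Comparison

The example in [9] has five binary nodes and $k=2$, so $r=31744$. Choose $I_{th}$ so that $\varepsilon=0.05$. The asymptotic lower bound on $P_D$ from [9] is $0.5$ when $N_0=10$ and $0$ when $N_0=20$. Bound (6) gives $0.95$ in both cases, with the same false alarm bound.

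## IV. Summary and Remarks

Both error bounds follow from the single estimate (8). Present edges are found by consistency, and the factorization (7) controls all absent edges at once. The proof also explains the constant $r$ in the theorem: it is the dimension of the space in which the empirical transition probabilities fluctuate.

The argument bypasses the exact single-edge limit laws of [9, Ths. 2 and 3] and does not reprove them. They remain more precise when only one edge is tested. As in [9], the limits are taken for a fixed law, and no uniformity over arbitrarily weak edges is claimed. Since Lemma 1 holds at every sample size, any finite-sample tail bound for $D_n$ also bounds the probability of declaring a false edge.

## Appendix A: Proof of Lemma 2

Let $\mathcal H$ be the space of real functions $h(s,a)$ such that $\sum_aQ(a|s)h(s,a)=0$ for every $s$, with inner product

$$
\langle g,h\rangle\triangleq\sum_wP(w)g(w)h(w).
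$$

Each $s$ contributes $|\mathcal A|-1$ free coordinates, so $\dim\mathcal H=r$. Since $\hat P$ and $\hat R$ have the same $s$-marginal,

$$
g_n\triangleq\sqrt L\,\frac{\hat P-\hat R}{P}\in\mathcal H.
$$

*The limit of $g_n$.* Fix $h\in\mathcal H$ and put $x_t\triangleq h(W_t)/\sqrt L$. Because $\sum_w\hat R(w)h(w)=0$, we have

$$
\langle g_n,h\rangle=\sum_{t=1}^Lx_t.
$$

Given $A_1^{t+k-1}$, the variables $x_1,\dots,x_{t-1}$ are determined, and $x_t$ has mean zero by the definition of $\mathcal H$. Successive conditioning therefore gives, with $\mathrm i$ the imaginary unit,

$$
\mathbb E\prod_{t=1}^L(1+\mathrm ix_t)=1. \tag{10}
$$

Now $\log(1+\mathrm ix)=\mathrm ix+x^2/2+\mathcal O(|x|^3)$ and $|x_t|\le\max|h|/\sqrt L$. Hence the product in (10) equals $e^{\mathrm i\langle g_n,h\rangle}K_n$, where

$$
K_n=\exp\Big(\tfrac12\sum_w\hat P(w)h(w)^2+\mathcal O(L^{-1/2})\Big)
$$

and the implied constant depends only on $h$. The $K_n$ are uniformly bounded, and by (2) they converge almost surely to $K\triangleq e^{\|h\|^2/2}$. By (10) and bounded convergence,

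$$
\big|1-K\,\mathbb E\,e^{\mathrm i\langle g_n,h\rangle}\big|\le\mathbb E|K_n-K|\to0.
$$

Thus $\mathbb E\,e^{\mathrm i\langle g_n,h\rangle}\to e^{-\|h\|^2/2}$ for every $h\in\mathcal H$. By Lévy's continuity theorem, $g_n$ converges in distribution to a standard Gaussian vector in $\mathcal H$. In particular, $\|g_n\|^2$ converges in distribution to $\chi_r^2$.

*From $g_n$ to $D_n$.* For $p,q>0$, Taylor's formula in $p$ about $q$ gives

$$
p\log\frac pq=(p-q)+\frac{(p-q)^2}{2\xi}
$$

for some $\xi$ between $p$ and $q$. By (2), both $\hat P$ and $\hat R$ converge almost surely to $P>0$. So, almost surely for all large $n$, the formula applies with $p=\hat P(w)$ and $q=\hat R(w)$, and the intermediate points satisfy $\xi_n(w)\to P(w)$. The linear terms sum to zero, leaving

$$
2LD_n=\sum_w\frac{P(w)}{\xi_n(w)}\,P(w)g_n(w)^2=(1+o(1))\,\|g_n\|^2\quad\text{almost surely.}
$$

Slutsky's lemma completes the proof. ∎

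## Appendix B: Proof of Inequality (9)

Expression (3) does not require Assumption 3. It equals $\bar I_{ij}$ at $t=k+1$ and is nonnegative and nonincreasing in $t$. Hence the limit (1) exists and is at most $\bar I_{ij}$.

By the Markov property, (3) also equals $I(B;C|U,F_t)$. Let $P_f$ be the law of $W_1$ given $F_t=f$. Conditionally on the full past $A_{-\infty}^0$, each value of $A_1^k$ has probability at least $\delta^k$. Therefore

$$
P_f(s,a)=P_f(s)Q(a|s)\ge\delta^kQ(a|s)\ge\delta^kP(s,a).
$$

The first equality also gives $P_f(c|b,u)=P(c|b,u)$. Consequently, with all relative entropies taken between distributions of $C$,

$$
\begin{aligned}
I(B;C|U,F_t=f)&=\sum_{b,u}P_f(b,u)\,D\big(P(\cdot|b,u)\,\|\,P_f(\cdot|u)\big)\\
&\ge\delta^k\sum_{b,u}P(b,u)\,D\big(P(\cdot|b,u)\,\|\,P_f(\cdot|u)\big)\\
&=\delta^k\Big[\bar I_{ij}+\sum_uP(u)\,D\big(P(\cdot|u)\,\|\,P_f(\cdot|u)\big)\Big]\\
&\ge\delta^k\bar I_{ij}.
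\end{aligned}
$$

Averaging over $f$ and then over $t$ proves the lower bound. ∎
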